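# Optimal testing of the number of branches in multimodal regression for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of testing whether a circular response has at most $k$ conditional modes at every value of a $d$-dimensional covariate is studied. The design density is bounded above and away from zero. The conditional density is bounded, and as a function of the covariate it lies in a Hölder ball of order $r$ under the null hypothesis and of order $s\ge r$ under the alternative. With departures measured by the integrated dip, the minimax separation rate is shown to be
$$n^{-2r/(4r+d)}+\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}.$$
Given $r$ and the bounds defining the class, a data-driven choice of the bandwidths attains this rate for all $s\ge r$ at once.

## 1 Introduction

Escape directions of animals, wind directions and times of day are observations on the circle. Their distribution given a covariate often has several preferred values, and then the mean direction is a poor summary. Multimodal regression reports instead all the local modes of the conditional density, which trace the branches of a multifunction. The approach goes back to Scott (1992) and Einbeck and Tutz (2006). Its Euclidean theory is due to Chen et al. (2016), and Alonso-Pena and Crujeiras (2020) developed it for circular variables.

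The main conclusion drawn from such an analysis is usually the number of branches. As Alonso-Pena and Crujeiras (2020) illustrate, this number changes with the smoothing parameter of the response. Smoothing over the covariate can change it too, because an average of unimodal densities need not be unimodal. The available error rates assume that all critical points are well separated, and so they do not tell whether a faint branch is real.

Without covariates there are many tests for the number of modes, including those of Silverman (1981), Hartigan and Hartigan (1985) and Dümbgen and Walther (2008), and, on the circle, Fisher and Marron (2001) and Huckemann et al. (2016). Donoho (1988) showed that only lower confidence bounds are possible. We know of no optimality theory for the conditional problem.

This paper determines how strong an additional branch must be for the data to reveal it. Strength is measured by the dip, that is, the distance from the conditional law to those with at most $k$ modes, integrated over the covariate. We assume a design density bounded above and away from zero, and a bounded conditional density. Its dependence on the covariate is Hölder of order $r$ under the null hypothesis and of order $s\ge r$ under the alternative. Thus $r$ is what the analyst is prepared to assume, and $s$ is what happens to be true. The minimax separation rate is then

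$$\rho_n=\rho_n(r,s)=n^{-2r/(4r+d)}+\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}. \tag{1.1}$$

The first term is the cost of ruling out a single branch that moves rapidly around the circle. It is negligible when $r>s/2$. In that case one can detect branches that are weaker, by a factor $(\log n)^{(s+d)/(2s+d)}$, than the rate $n^{-s/(2s+d)}$ at which conditional probabilities can be estimated (Stone, 1982). For one covariate and three derivatives, as in Alonso-Pena and Crujeiras (2020), the rate is $n^{-3/7}(\log n)^{-4/7}$ whenever $3/2<r\le3$.

The exponent in the first term is familiar from goodness-of-fit testing (Ingster and Suslina, 2003), and the threshold $s=2r$ from adaptive confidence sets (Robins and van der Vaart, 2006). For the second term, the closest works are Lepski et al. (1999), on estimating the $L_1$ norm, and Juditsky and Nemirovski (2002), on testing convex shape constraints. We use their tools, polynomial approximation and moment matching (see also Cai and Low, 2011). Their bounds over Hölder balls differ by logarithmic factors. Han et al. (2020) found the exact rate $(n\log n)^{-s/(2s+1)}$ for the $L_1$ norm over Besov balls with finite integrability index.

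Two devices remove the logarithmic gap here. First, each covariate resolution gets its own polynomial degree, and these degrees decay geometrically. Second, the search for modes is written as a randomized algorithm whose acceptance probability is a polynomial. This idea comes from query complexity: see Beals et al. (2001), the $\sqrt N$ degree bound for a disjunction in Nisan and Szegedy (1994), and the amplitude estimation of Brassard et al. (2002).

Section 2 presents the problem and the test. Section 3 proves that (1.1) is the minimax rate, and Section 4 deals with bandwidth selection.

## 2 On the use of polynomial statistics for counting branches

### 2.1 The testing problem

Angles are measured in turns, so that $\mathbb T=\mathbb R/\mathbb Z$, and functions on $\mathbb T$ are extended periodically. Let $\{(X_l,\Phi_l)\}_{l=1}^n$ be a random sample from $(X,\Phi)\in[0,1]^d\times\mathbb T$. A circular covariate is included by cutting the circle open. Write $w$ for the density of $X$ and $f(\phi|x)$ for the conditional density.

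Let $\mathcal U_k$ be the class of densities $g$ for which $\mathbb T$ can be cut at $k$ points so that, on each resulting arc, $g$ is first nonincreasing and then nondecreasing. Either part may be empty. A smooth density with nondegenerate critical points belongs to $\mathcal U_k$ exactly when it has at most $k$ modes. The dip and the integrated dip are

$$D_k(g)=\inf_{g_0\in\mathcal U_k}\ \sup_{I\text{ an arc}}\Big|\int_I(g-g_0)\Big|,\qquad \mathcal D_k(f)=\int_{[0,1]^d} D_k\big(f(\cdot|x)\big)\,dx .$$

We test that $f(\cdot|x)\in\mathcal U_k$ for all $x$, against $\mathcal D_k(f)$ being large.

Fix $k\ge1$, $0<r\le s$, a level $\alpha\in(0,1/2)$ and a bound $L>1$, whose role is specified in Section 3. Constants $C,c>0$ depend only on these and on $d$, and $n$ is taken large. Put

$$\delta=\frac{d}{4(2s+d)},\qquad A=\Big(\frac{\log n}n\Big)^{s/(2s+d)},\qquad A_j=A\,2^{-(1/2+2\delta)j},$$

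and $J=\lfloor\frac34\log_2n\rfloor$, $m=\lceil(\log\log n)^2\rceil$. Note that $\delta<1/4$, and that $2^m=n^{o(1)}$ exceeds every power of $\log n$. Three further constants $B,M_1,M\ge1$ will be chosen in Section 3.

### 2.2 Scanning a circular density

A *window* of level $j\ge1$ is an interval $e=[y-2^{-j},y+2^{-j}]$ with $y\in2^{-j}\mathbb Z$. Throughout, $j$ denotes the level of $e$. The *contrast* of a density $g$ on $e$ is

$$\theta_e(g)=\int_y^{y+2^{-j}}g-\int_{y-2^{-j}}^y g=\int_{\mathbb T}\chi_e\,g,$$

where $\chi_e$ takes the values $0,\pm1$. Windows that differ by an integer have the same contrast and are identified when used as indices. There are then $2^j$ indices at level $j$.

Let $\tau_j>0$ be thresholds. A *question* consists of a sign $\sigma$ and a list $S$ of windows in $[0,2]$ of one level $j$. The answer "yes" is *correct* if $\sigma\theta_e(g)>0$ for some $e\in S$. The answer "no" is correct if $\sigma\theta_e(g)\le\tau_j$ for all $e\in S$. Both answers may be correct, and the empty list always receives "no". Algorithm 1 looks for alternating rises and falls along two turns of the circle.

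> **Algorithm 1: Circular scan**
>
> Set $y=0$. Repeat steps 1–3 a total of $4k+2$ times, with $\sigma=+,-,+,\dots$
>
> 1. For each $j\le J$, list from left to right the windows of level $j$ contained in $[y,2]$, and ask about this list.
> 2. If the answer is "no", set $y_j=\infty$. Otherwise find by bisection an initial segment answered "no" whose extension by one window is answered "yes". Let $y_j$ be the right end of that window.
> 3. Set $y=\min_jy_j$. If $y=\infty$, stop and return 0.
>
> If all repetitions are completed, return 1.

At most $(4k+2)(j+2)$ questions of level $j$ are asked.

### 2.3 Estimation of the contrasts

Write $\theta_e(x)=\theta_e(f(\cdot|x))$, the regression function of $\chi_e(\Phi)$ on $X$.

Split the data into groups with independent Poisson sizes. There are three large groups of mean size $n/8$, and $\lceil\log n\rceil+2$ small groups whose equal mean sizes add up to $n/8$. If more than $n$ observations are required, the test does not reject. This has exponentially small probability, so we may treat the groups as independent Poisson processes.

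Let $h_j$ and $h_*$ be the largest powers of two not exceeding $(2^j\log n/n)^{1/(2s+d)}$ and $n^{-2/(4r+d)}$, respectively. Then

$$A_j\asymp2^{-j}h_j^s\asymp\Big(\frac{2^{-j}\log n}{nh_j^d}\Big)^{1/2},\qquad h_J^d\le n^{-\delta}\log n,\qquad h_*\le2^{-m}h_1. \tag{2.1}$$

Consider a group of mean size $n'$ and a dyadic cube of side $h$. The *fit* is the least squares polynomial of degree at most $\lceil s\rceil$ for the points $(X_l,\chi_e(\Phi_l))$ in the cube. The cube is *regular* if it contains at most $2Ln'h^d$ points and $\sum_lP(X_l)^2\ge\frac{n'}{2L}\int P^2$ for every such polynomial $P$, the sum and the integral being over the cube.

The first large group gives *pilots* $\hat\theta_e$ for $j\le J$. On each cube of side $h_j$, the pilot equals the fit if the cube is regular and the fit is bounded there by $2^{1-j}L$. Otherwise it is zero. From now on, probabilities and expectations are conditional on this group unless stated otherwise.

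Each small group gives functions $Z_{ei}$ for $j\le m$ and $0\le i\le m$. On each cube of side $2^{-i}h_j$, the function $Z_{ei}$ equals the fit if the cube is regular and the fit stays within $A_j2^{(s+d)i}$ of $\hat\theta_e$ there. Otherwise it equals $\hat\theta_e$. Thus

$$|Z_{ei}-\hat\theta_e|\le A_j2^{(s+d)i}. \tag{2.2}$$

Put $Z_{e,-1}=\hat\theta_e$. Put also $Z_e=Z_{em}$ for $j\le m$, and $Z_e=\hat\theta_e$ for $m<j\le J$. Define

$$u_{ei}(x)=\mathbb E\,\frac{Z_{ei}(x)-Z_{e,i-1}(x)}{BA_j2^{-si}},\qquad \theta_e^u(x)=\hat\theta_e(x)+\sum_{i=0}^mBA_j2^{-si}u_{ei}. \tag{2.3}$$

In the second formula $u=(u_{ei})$ is an arbitrary array, and the sum is omitted for $j>m$. At $u=u(x)$ it telescopes to $\mathbb EZ_e(x)$.

The coordinates of $u$ with a given pair $(j,i)$ form a *block*, which carries the maximum norm. Let $\mathcal C$ be the set of arrays with all $|u_{ei}|\le1$.

### 2.4 From the scan to a polynomial

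Let $F_N(z)=\{\sin(Nz/2)/(N\sin(z/2))\}^2$ be the Fejér kernel, a trigonometric polynomial of degree $N-1$ and mean $1/N$.

We define a *reading* $\tilde v$ of $v\in[0,1]$ with precision $\Delta\le1$ and risk $\eta\le1/2$. Write $v=\sin^2(z_0/2)$, take $N=\lceil2\pi/\Delta\rceil$, and let $\xi$ have density $NF_N/(2\pi)$ on $[-\pi,\pi]$. Then $\tilde v$ is the median of independent copies of $\sin^2((z_0+\xi)/2)$, their number being the least odd integer above $8\log(1/\eta)$. Since $\mathbb P(|\xi|>2\Delta)\le\pi/(2N\Delta)\le1/4$, Hoeffding's inequality gives

$$\mathbb P\big(|\sqrt{\tilde v}-\sqrt v|>\Delta\big)\le\eta. \tag{2.4}$$

The law of one copy is an even trigonometric polynomial in $z_0$, with signed measures as coefficients. It is therefore a polynomial in $v$ of degree less than $N$. Hence the law of $\tilde v$ is a polynomial in $v$ of degree at most $C\Delta^{-1}\log(1/\eta)$.

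For $t=0,1,2,\dots$, let

$$\varepsilon_t=2^tM\rho_n,\qquad\eta_t=4^{-t-2},\qquad\tau_j=\varepsilon_t2^{-\delta j},$$

and put $t_0=\lceil(s+d+1)m\rceil$. Fix $x$, $t\le t_0$ and $u\in\mathcal C$. We answer a question $(\sigma,S)$ of level $j$ at random, as follows.

1. Let $\Delta_{ji}=\tau_j/\{8(i+1)^2BA_j2^{-si}\}$. If $\Delta_{ji}\ge1$, put $\tilde u_{ei}=0$. Otherwise put $\tilde u_{ei}=2\tilde v-1$, where $\tilde v$ is an independent reading of $(1+u_{ei})/2$ with precision $\Delta_{ji}/4$ and risk $2^{-j-i-6}$. Let $q_e(u)$ be the probability that $\sigma\theta_e^{\tilde u}(x)>\tau_j/2$.
2. Take a reading $\tilde v$ of $v=2^{-j-1}\sum_{e\in S}q_e(u)$ with precision $2^{-j/2}/8$ and risk $\eta_t2^{-j}/\{(4k+2)(j+2)\}$. Answer "yes" if $\sqrt{\tilde v}\ge\frac382^{-j/2}$.

Let $Q(u)=Q_{t,x}(u)$ be the probability that Algorithm 1 returns 1 when each question is answered independently in this way. It is a polynomial in $u$, with values in $[0,1]$ on $\mathcal C$.

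Its degree in block $(j,i)$ is zero if $\Delta_{ji}\ge1$. Otherwise the degree is at most the product of three factors: $Cj$ for the number of questions, $C2^{j/2}j\log(1/\eta_t)$ for step 2, and $C(j+i)/\Delta_{ji}$ for step 1. In both cases it is at most

$$K_{ji}=C\,\frac{A}{\varepsilon_t}\log(1/\eta_t)\,(j+i)^5\,2^{-\delta j-si}. \tag{2.5}$$

Under the null hypothesis $u(x)$ may leave $\mathcal C$, so we subtract a penalty. With $N_{ji}$ the least even integer above $2(j+i)^3K_{ji}+m^2$, let

$$Q^*(u)=Q(u)-\sum_{e,i}(2u_{ei})^{N_{ji}} .$$

This polynomial can be estimated without bias. If $P$ has degree at most $N$, let $P^\circ(a,z)=a^NP(z/a)$ be its homogenization, and define

$$\tilde P(z_1,\dots,z_N)=\frac1{2^NN!}\sum_{\omega\in\{\pm1\}^N}\omega_1\cdots\omega_N\,P^\circ\Big(\sum_l\omega_l,\sum_l\omega_lz_l\Big). \tag{2.6}$$

By polarization, $\tilde P$ is affine in each argument and $\tilde P(z,\dots,z)=P(z)$.

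Apply (2.6) to $Q^*$ block after block, with $N=N_{ji}$. Into each argument insert the corresponding block of the random quotients in (2.3), using a different small group for each argument. Call the result $\hat Q_t(x)$. By independence,

$$\mathbb E\hat Q_t(x)=Q^*_{t,x}(u(x)). \tag{2.7}$$

Lemma 2 shows that the first $\lceil\log n\rceil$ small groups suffice. They are reused for every $t$.

For $t>t_0$ no polynomial is needed. We let $\hat Q_t(x)$ be the output of Algorithm 1 when "yes" is answered exactly if $\max_{e\in S}\sigma\hat\theta_e(x)>\tau_j/2$. This output vanishes for all sufficiently large $t$.

### 2.5 The test

It remains to check that nothing important happens below the resolution of the $Z_e$. Consider the vector

$$R(x)=\big(2^{\delta j}\{\theta_e(x)-\mathbb EZ_e(x)\}\big)_{e:\,j\le J},$$

with Euclidean norm $|R(x)|$ and $L_2(dx)$ norm $\|R\|$. Let $\Pi$ be the orthogonal projection in $L_2(dx)$ onto piecewise polynomials of degree at most $\lceil s\rceil$ on the cubes of side $h_*$. It acts on each coordinate and has kernel $\Pi(\cdot,\cdot)$. Put

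$$V=\frac8n\sum_l\Pi(\cdot,X_l)\big(2^{\delta j}\{\chi_e(\Phi_l)-Z_e(X_l)\}\big)_{e:\,j\le J}.$$

The sum runs over the second large group, and $Z_e$ comes from one of the two unused small groups. The two remaining groups give an independent copy $V'$.

> **Algorithm 2: Test for at most $k$ branches**
>
> 1. Compute $S_t=\int\hat Q_t(x)\,dx$ for $t\ge0$. Say that there is a *signal* if $S_t>3\eta_t$ for some $t$.
> 2. Compute $U=\langle V,V'\rangle$.
> 3. Reject if there is a signal and $U\le M_1\rho_n^2$.

## 3 Some theoretical results

For $\beta>0$, let $\ell$ be the largest integer strictly below $\beta$. The Hölder norm $\|\cdot\|_\beta$ is the largest supremum norm of a derivative of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder constant of a derivative of order $\ell$. Let $\mathcal F(\beta)$ be the class of laws that satisfy the following assumptions.

- **(A1)** $L^{-1}\le w\le L$.
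- **(A2)** $\|f(\phi|\cdot)\|_\beta\le L$ for every $\phi\in\mathbb T$.

The design density is unknown and need not be smooth. Condition **(A2)** implies $f\le L$, but asks for no smoothness in the response. The hypotheses are

$$H_0=\{\text{laws in }\mathcal F(r):\ f(\cdot|x)\in\mathcal U_k\text{ for all }x\},\qquad H_1(s,\varepsilon)=\{\text{laws in }\mathcal F(s):\ \mathcal D_k(f)\ge\varepsilon\}.$$

### 3.1 Properties of the scan and of the statistics

Call $4k+2$ intervals in $[0,2]$ an *alternation* if they have disjoint interiors and their contrasts, read from left to right, have strict signs $+,-,\dots,+,-$. The contrast of any interval is the mass of its right half minus that of its left half.

**Lemma 1.**

(a) *A density in $\mathcal U_k$ has no alternation.*

(b) *If $g$ is bounded and $D_k(g)>30\sum_{j\ge1}\tau_j$, then $g$ has an alternation of windows with $|\theta_e(g)|>\tau_j$.*

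(c) *Let $g\le L$, $\tau_j=\varepsilon_t2^{-\delta j}$ and $C_1=30\sum_{j\ge1}2^{-\delta j}$. If all answers are correct, Algorithm 1 returns 0 when $g\in\mathcal U_k$, and returns 1 when $D_k(g)>C_1\varepsilon_t$.*

*Proof.* (a) On an interval where $g$ is first nonincreasing and then nondecreasing, a positive contrast cannot be followed by a negative one. Hence each of the $2k+1$ pairs $(+,-)$ spans an interval with a cut point in its interior. But $(0,2)$ contains at most $2k$ cut points.

(b) We use a periodic version of the taut string (Hartigan and Hartigan, 1985; Davies and Kovac, 2004). Put $\lambda=15\sum_j\tau_j$ and $G(y)=\int_0^yg$. Let $H$ minimize $\int_0^1H'^2$ among absolutely continuous functions for which $H-G$ is periodic and $|H-G|\le\lambda$. By the first-order condition, $H$ is convex on intervals where $H>G-\lambda$, and concave on intervals where $H<G+\lambda$.

If $H-G$ missed one of the values $\pm\lambda$, then $H'$ would be monotone and periodic, hence equal to 1. This would give $D_k(g)\le2\lambda$. So the contacts with the upper and lower boundaries form $2p$ alternating groups per period, with $1\le p<\infty$.

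Between consecutive groups $H$ is affine, and we choose there a zero of $H-G$. These zeros cut the circle into $2p$ arcs on which $H$ is alternately convex and concave. The minimum of $H'$ is attained on an affine piece running from a lower to an upper contact, so it is positive. Thus $H'$ is a density in $\mathcal U_p$ within distance $2\lambda$ of $g$, and therefore $p\ge k+1$.

Take an arc $[a,c]$ on which $H$ is convex, with an upper contact at $b$. The chord of $G$ over $[a,c]$ is that of $H$, so it exceeds $G(b)$ by at least $\lambda$. Equivalently,

$$-\int T'g\ge\lambda,$$

where $T$ is the tent supported on $[a,c]$ with slope $(c-b)/(c-a)$ on $(a,b)$ and slope $-(b-a)/(c-a)$ on $(b,c)$.

Call $y\in2^{-j}\mathbb Z$ admissible at level $j$ if $[y-2^{-j},y+2^{-j}]\subset[a,c]$. Let $T_j$ interpolate linearly the values $T(y)$ at admissible points and 0 at the other grid points. Then $T_0=0$, and $0\le T_j\le T$ by concavity. Also $T_j'\to T'$ in $L_1$, since the derivatives are uniformly bounded and agree outside a set of measure $O(2^{-j})$.

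The function $T_{j-1}$ vanishes at the inadmissible points of level $j$. Hence

$$T_j-T_{j-1}=\sum_{y\text{ admissible}}a_{jy}\,(2^{-j}-|\cdot-y|)_+,\qquad a_{jy}=2^j(T-T_{j-1})(y)\ge0 .$$

At most four admissible points are closer than $3\cdot2^{-j}$ to $\{a,c\}$, and for them $a_{jy}\le3$ because $T$ is 1-Lipschitz. Among the others, only one point next to $b$ can have $a_{jy}\neq0$, and then $a_{jy}\le1$. So $\sum_ya_{jy}\le13$.

It follows that $\lambda\le\sum_{j,y}a_{jy}\theta_e(g)$, where $e$ is the window of level $j$ centred at $y$. Since $\lambda>13\sum_j\tau_j$, some window in $[a,c]$ has $\theta_e(g)>\tau_j$. Concave arcs are treated symmetrically. Finally, $[0,2]$ contains at least $2p-1\ge2k+1$ consecutive convex–concave pairs of arcs.

(c) Whenever $y$ moves, the interval it crosses contains a window whose contrast has sign $\sigma$. Output 1 therefore yields an alternation, and (a) gives the first claim.

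For the second claim take the alternation from (b). Its levels are at most $J$, because $|\theta_e(g)|\le L2^{-j}\le\tau_j$ for $j>J$. Here we used $\varepsilon_t\ge n^{-1/2}$ and $\frac34(1-\delta)>\frac12$. A list containing the next window of this alternation cannot be answered "no". By induction, after $l$ repetitions $y$ does not exceed the right end of the $l$th window. ∎

**Lemma 2.** *Assume $f\le L$, let $M$ be large enough, and let $t\le t_0$.*

(a) *If $u(x)\in\mathcal C$ and $|R(x)|\le\varepsilon_t/8$, then $Q(u(x))\le\eta_t$ when $f(\cdot|x)\in\mathcal U_k$, and $Q(u(x))\ge1-\eta_t$ when $D_k(f(\cdot|x))>C_1\varepsilon_t$.*

(b) *$Q^*\le Q$ on $\mathcal C$, $\ Q^*\le0$ outside $\mathcal C$, and $Q^*\ge Q-\eta_t$ on $\frac14\mathcal C$.*

(c) *$\sum_{j,i}N_{ji}\le\log n$ and $\operatorname{Var}S_t\le n^{-\delta/2}$.*

*For $t>t_0$ and $|R(x)|\le\varepsilon_t/8$, all the answers used in $\hat Q_t(x)$ are correct.*

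*Proof.* (a) Write $u=u(x)$. We have $|\theta_e(x)-\theta_e^{u}(x)|\le\tau_j/8$. By (2.4), except with probability $2^{-j-5}$, we have $|\tilde u_{ei}-u_{ei}|\le\Delta_{ji}$ for all $i$. In that case $|\theta_e^{\tilde u}(x)-\theta_e^u(x)|\le\tau_j/4$.

Hence $q_e\le2^{-j-5}$ if $\sigma\theta_e(x)\le0$, and $q_e\ge1/2$ if $\sigma\theta_e(x)>\tau_j$. So $\sqrt v<\frac142^{-j/2}$ when "yes" is incorrect, and $\sqrt v\ge\frac122^{-j/2}$ when "no" is incorrect. The probability of an incorrect answer is thus at most the risk in step 2. These risks add up to at most $\eta_t$, and Lemma 1(c) applies.

(b) The first claim holds because $N_{ji}$ is even. On $\frac14\mathcal C$ the penalty is at most $m(m+1)2^{m-m^2}\le\eta_{t_0}$, which gives the third.

For the second, we use Chebyshev's extremal inequality: a polynomial of degree at most $K$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|z|)^K$ for $|z|\ge1$. Apply it along a ray in each block $b=(j,i)$ with $\|u_b\|_\infty>1$. Since $\sum_bK_b/N_b\le\frac12\sum_{j\ge1,i\ge0}(j+i)^{-3}<1$, we obtain, for $u\notin\mathcal C$,

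$$|Q(u)|\le\prod_{b:\ \|u_b\|_\infty>1}(2\|u_b\|_\infty)^{K_b}\le\max_b\,(2\|u_b\|_\infty)^{N_b}.$$

The right side does not exceed the penalty.

(c) Since $\varepsilon_t\ge2^tMA/\log n$, formula (2.5) gives

$$\sum_{j,i}(1+i)N_{ji}\le CM^{-1}\log n+Cm^5, \tag{3.1}$$

with $C$ free of $M$. This proves the first claim.

Suppose that $|P|\le1$ on the unit ball. By the same extremal inequality, $|P^\circ(a,z)|\le2^N$ for $|a|\le1$ and $\|z\|\le1$. For arguments of norm at most $\Lambda\ge1$, expression (2.6) is then bounded by $(2N\Lambda)^N/N!\le(6\Lambda)^N$.

By (2.2) we may take $\Lambda=2^{1+(2s+d)i}$ in block $(j,i)$. Also $|Q^*|\le1+\sum_{j,i}2^{j+N_{ji}}$ on $\mathcal C$. Proceeding block after block and using (3.1), we find $|\hat Q_t(x)|\le n^{\delta/8}$ for $M$ large. The integrals of $\hat Q_t$ over different cubes of side $h_J$ are independent. Hence $\operatorname{Var}S_t\le h_J^dn^{\delta/4}\le n^{-\delta/2}$.

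Finally, for $t>t_0$, (2.2) gives $|\mathbb EZ_e-\hat\theta_e|\le A_j2^{(s+d)m}\le\tau_j/8$. Thus $|\hat\theta_e(x)-\theta_e(x)|\le\tau_j/4$, and the answers are correct. ∎

**Lemma 3.** *Let $B$ be large enough. Uniformly over $\mathcal F(s)$, the first large group satisfies the following with probability $1-O(1/n)$: $u(x)\in\frac14\mathcal C$ for all $x$, and $\sup_x|R(x)|=o(\rho_n)$.*

*Proof.* All the fits have $n'h^d\ge n^c$. By Bernstein's inequality, a cube is irregular with probability at most $C\exp(-cn^c)$.

On a regular cube, least squares reproduces polynomials and is bounded in the supremum norm. Since $\|\theta_e\|_s\le2^{1-j}L$, the bias given the design is at most $C2^{-j}h^s$.

The stochastic error is bounded, uniformly on the cube, by $C/(n'h^d)$ times the largest of the sums $|\sum_lP(X_l)\{\chi_e(\Phi_l)-\theta_e(X_l)\}|$. Here $P$ runs over the monomials of degree at most $\lceil s\rceil$ in coordinates rescaled to the unit cube. Given the design, the summands are independent, centred and bounded, with variance at most $C2^{-j}$.

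For the pilots, apply Bernstein's inequality with a union bound over at most $Cn^2$ windows and cubes. By (2.1) and the bound $\log n/(nh_j^d)\le CA_j$, all fits are within $CA_j$ of their targets with probability $1-O(1/n)$. As $A_j=o(2^{-j})$, none of them is replaced by zero. So $|\hat\theta_e-\theta_e|\le CA_j$, and we condition on this event.

Now take a small group and a cube of side $2^{-i}h_j$. Let $W$ be the supremum distance on the cube between the fit and the pilot, with $W=0$ if the cube is irregular. By (2.1), $\mathbb EW^2\le CA_j^22^{di}$. Replacing the fit by the pilot when $W>A_j2^{(s+d)i}$ changes its mean by at most $\mathbb EW^2/(A_j2^{(s+d)i})$. Adding the bias and the negligible contribution of irregular cubes, we get

$$|\mathbb EZ_{ei}-\theta_e|\le CA_j2^{-si}.$$

This proves the first claim for $B$ large. Since $2^j2^{2\delta j}A_j^2=A^22^{-2\delta j}$, it also gives

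$$|R(x)|^2\le CA^2(2^{-2sm}+2^{-2\delta m})=o(A^2/\log^2n).\qquad∎$$

**Lemma 4.** *There are constants $M_1,M_2$, not depending on $M$, with the following properties.*

(a) *Under $\mathcal F(s)$, if $\|R\|\le\rho_n$, then $\mathbb P(U>M_1\rho_n^2)\le\alpha/2$.*

(b) *Under $\mathcal F(r)$, if $\|R\|>M_2\rho_n$, then $\mathbb P(U\le M_1\rho_n^2)\le\alpha/2$.*

*Proof.* Let $v=\mathbb EV=\Pi(wR)$, and let $\Sigma$ be the covariance operator of $V$. With $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm,

$$\mathbb EU=\|v\|^2,\qquad\operatorname{Var}U\le2\|v\|^2\|\Sigma\|_{HS}+\|\Sigma\|_{HS}^2. \tag{3.2}$$

We first show that $\|\Sigma\|_{HS}\le C\rho_n^2$. Write $\Sigma=\mathbb E\operatorname{Cov}(V|Z)+\operatorname{Cov}(\mathbb E[V|Z])$.

By construction $|Z_e|\le C2^{-j}$, and almost every angle lies in two windows of each level. The Cauchy–Schwarz inequality, with weights $j^2$ across levels, gives for any real array $(z_e)$

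$$\mathbb E\Big[\Big(\sum_ez_e2^{\delta j}\{\chi_e(\Phi)-Z_e(X)\}\Big)^2\,\Big|\,X,Z\Big]\le C\sum_e\lambda_jz_e^2,\qquad\lambda_j=j^22^{(2\delta-1)j}.$$

So the first part of $\Sigma$ is dominated by $Cn^{-1}\,\Pi\otimes\operatorname{diag}(\lambda_j)$. Since $4\delta<1$, we have $\sum_j2^j\lambda_j^2<\infty$. The Hilbert–Schmidt norm of this part is therefore at most $Cn^{-1}h_*^{-d/2}\le C\rho_n^2$.

By independence, the second part is block diagonal over the cubes of side $h_J$. By (2.2), each block has trace at most $h_J^dA^2n^{o(1)}$. The norm of this part is thus at most $h_J^{d/2}A^2n^{o(1)}=o(\rho_n^2)$.

Part (a) now follows from $\|v\|\le L\|R\|$, (3.2) and Chebyshev's inequality.

For (b), note that $\Pi$ leaves $\mathbb EZ_e$ unchanged, by (2.1). Since $\|\theta_e\|_r\le2^{1-j}L$,

$$\|R-\Pi R\|^2\le Ch_*^{2r}\sum_j2^{(2\delta-1)j}\le C\rho_n^2 .$$

Therefore

$$\|v\|\,\|R\|\ge\langle wR,\Pi R\rangle\ge L^{-1}\|R\|^2-C\rho_n\|R\|.$$

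So $\|v\|\ge(M_2/L-C)\rho_n$, and (3.2) gives (b) for $M_2$ large. ∎

### 3.2 The minimax separation rate

**Theorem 1.** *Let $d,k\ge1$, $L>1$, $0<r\le s$ and $\alpha\in(0,1/2)$, and let $\rho_n$ be given by (1.1). There are constants $C,c>0$ such that the following statements hold for all large $n$.*

(a) *Algorithm 2 rejects with probability at most $\alpha$ under every law in $H_0$, and with probability at least $1-\alpha$ under every law in $H_1(s,C\rho_n)$.*

(b) *For every test, the largest probabilities of error over $H_0$ and over $H_1(s,c\rho_n)$ add up to at least $1-\alpha$.*

*Both statements remain true if some coordinates of $X$ are circular and the Hölder conditions are imposed periodically.*

*Proof of (a).* Take $M\ge32M_2$, large enough for Lemma 2. Since $\eta_{t_0}=n^{-o(1)}$, Lemma 2(c) gives

$$\mathbb P\big(|S_t-\mathbb ES_t|>\eta_t\text{ for some }t\le t_0\big)\le n^{-\delta/3}. \tag{3.3}$$

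Consider a law in $H_0$ and any value of the pilots. If $\|R\|>M_2\rho_n$, the test rejects with probability at most $\alpha/2$, by Lemma 4(b).

Otherwise the set $\{x:|R(x)|>\varepsilon_t/8\}$ has measure at most $64M_2^2/(M^24^t)\le\eta_t$. For $t\le t_0$, Lemma 2 shows that $Q^*_{t,x}(u(x))$ is at most 1 on this set and at most $\eta_t$ elsewhere. By (2.7), $\mathbb ES_t\le2\eta_t$. For $t>t_0$, the function $\hat Q_t$ vanishes outside this set, so $S_t\le\eta_t$. By (3.3), a signal has probability at most $n^{-\delta/3}$.

Now consider a law in $\mathcal F(s)$ with $\mathcal D_k(f)\ge4C_1M\rho_n$, and condition on the event of Lemma 3. Let $E_t=\{x:D_k(f(\cdot|x))>C_1\varepsilon_t\}$. Some $E_t$ has measure larger than $10\eta_t$, because otherwise

$$\mathcal D_k(f)\le C_1\varepsilon_0+10C_1\sum_{t\ge0}\varepsilon_{t+1}\eta_t<4C_1\varepsilon_0 .$$

If this $t$ exceeds $t_0$, then $\hat Q_t=1$ on $E_t$ and there is a signal. If $t\le t_0$, Lemma 2 gives $\mathbb ES_t\ge10\eta_t(1-\eta_t)-\eta_t\ge8\eta_t$. By (3.3), there is then a signal with probability at least $1-n^{-\delta/3}$. Lemma 4(a) completes the proof. ∎

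*Proof of (b).* It is enough to treat the two terms of (1.1) separately. Both constructions have $w=1$ and are smooth and periodic in $x$.

For $0\le b\le1$, let $g_b(\phi)=1+b\cos(2\pi(k+1)\phi)$. The intervals between its consecutive extrema have contrasts $\pm b/(\pi(k+1))$, and they contain an alternation. By Lemma 1(a),

$$D_k(g_b)\ge\frac b{2\pi(k+1)}. \tag{3.4}$$

*First term.* Take $h\asymp n^{-2/(4r+d)}$ with $1/h$ a multiple of 3, and let $b=c_0h^r$. The alternative is $f(\phi|x)=g_b(\phi)$.

Let $\psi$ be smooth, equal to 1 on $[0,1]^d$ and supported in $(-1,2)^d$. Let $\xi_z$ be independent and uniform on $[0,1]$, with $z\in\mathbb Z^d$ read modulo $1/h$. Put $\mu(x)=\sum_{z\in\mathbb Z^d}\xi_z\psi(x/h-z)$ and

$$f_\xi(\phi|x)=g_b(\phi)+\Delta_\xi(x,\phi),\qquad\Delta_\xi(x,\phi)=2(k+1)^2b\cos\big(2\pi(\phi-\mu(x))\big). \tag{3.5}$$

The derivative of $f_\xi$ in $\phi$ can vanish only on the two arcs where $|\sin2\pi(\phi-\mu(x))|\le1/(2k+2)$, and it is strictly monotone on each of them. So $f_\xi(\cdot|x)$ is unimodal. Also $\|\Delta_\xi(\cdot,\phi)\|_r\le Cbh^{-r}$. Hence $f_\xi\in H_0$ for small $c_0$.

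Let $\xi'$ be an independent copy of $\xi$. The chi-square divergence of the mixture of the sample laws (3.5) from the alternative satisfies

$$1+\chi^2\le\mathbb E\exp\Big(n\sum_zY_z\Big),\qquad Y_z=\int_{h(z+[0,1]^d)}\int_{\mathbb T}\frac{\Delta_\xi\Delta_{\xi'}}{g_b}\,d\phi\,dx .$$

Since $\mu(x)$ is uniform modulo 1, each $Y_z$ is centred, and $|Y_z|\le Cb^2h^d$. The $Y_z$ with $z$ in a given class modulo 3 are independent. Hölder's inequality over the $3^d$ classes and Hoeffding's lemma give

$$1+\chi^2\le\exp(Cn^2b^4h^d)\le\exp(Cc_0^4).$$

For small $c_0$ the total variation distance is at most $\alpha$. By (3.4), the alternative has integrated dip at least $cn^{-2r/(4r+d)}$.

*Second term.* Let $K=\lceil\log n\rceil$ and $z_l=\pi l/(2K)$ for $0\le l<4K$. Every trigonometric polynomial $P$ of degree below $2K$ satisfies $\sum_l(-1)^lP(z_l)=0$. Also $\sum_lF_K(z_l)=4$. Taking $P(z)=F_K(z)\sin^az$ with $0\le a\le K$, we see that

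$$\nu_0=\frac12\sum_{l\text{ odd}}F_K(z_l)\,\delta_{\sin z_l},\qquad\nu_1=\frac12\sum_{l\text{ even}}F_K(z_l)\,\delta_{\sin z_l}$$

are probability measures with the same first $K$ moments. The first is supported on $\{1/K\le|u|\le1\}$, while $\nu_1(\{0\})\ge1/2$.

Let $1/h=\lceil(n/\log n)^{1/(2s+d)}\rceil$ and $\gamma=1/(K(k+1)^2)$. Take a nonzero smooth function $0\le\psi\le1$ supported in $(0,1)^d$, and put

$$f(\phi|x)=1+c_0h^s\sum_z\psi(x/h-z)\big\{u_z\cos2\pi\phi+\gamma\cos(2\pi(k+1)\phi)\big\}.$$

For small $c_0$ and $|u_z|\le1$, these laws lie in $\mathcal F(s)\cap\mathcal F(r)$. Draw the $u_z$ independently, all from $\nu_0$ or all from $\nu_1$.

Under $\nu_0$ we have $|u_z|\ge\gamma(k+1)^2$. Since $|\sin((k+1)y)|\le(k+1)|\sin y|$, each conditional density is monotone on $[0,\frac12]$ and on $[\frac12,1]$. So the law belongs to $H_0$.

Under $\nu_1$, at least a quarter of the $u_z$ vanish with probability tending to one. In that case (3.4) gives $\mathcal D_k(f)\ge ch^s\gamma\ge cA/\log n$.

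Condition on the design. With probability tending to one, each cube of side $h$ contains at most $2nh^d$ points. For the points in cube $z$, put $a_l=\frac12c_0^2h^{2s}\psi^2(X_l/h-z)$, so that $\sum_la_l\le c_0^2K$. With $\nu=\nu_1-\nu_0$, the squared $L_2$ distance between the two mixture densities of the responses in this cube is

$$\iint\prod_l\{1+a_l(uu'+\gamma^2)\}\,d\nu(u)\,d\nu(u').$$

Expand the product in powers of $uu'+\gamma^2$. The powers up to $K$ integrate to zero. The rest is at most $4\sum_{a>K}(2c_0^2K)^a/a!$, which is below $n^{-4}$ for small $c_0$.

The cubes are independent, and there are at most $n$ of them. The total variation distance between the two mixtures therefore tends to zero, which proves the bound. ∎

In both constructions the null densities are unimodal, and all densities are trigonometric polynomials of degree $k+1$ in $\phi$, uniformly close to 1. Bounds on the derivatives with respect to the response would therefore not change the rate.

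A real-valued response with bounded support can be placed on an arc. Part (a) then applies, with the dip computed on the circle. Part (b) has been proved only for circular responses.

## 4 Bandwidth selection

No smoothing parameter has to be selected for the response, since the scan visits all levels up to $J$. For the covariate there are two kinds of bandwidth. The $h_j$ depend on the smoothness $s$ of the alternative, and $h_*$ depends on the smoothness $r$ granted to the null hypothesis. The former can be chosen from the data without loss in the rate, whereas some assumption of the latter kind is unavoidable.

### 4.1 Data-driven choice of the bandwidths $h_j$

There is $L'\ge L$, depending only on $L$ and $d$, such that $\|g\|_s\le L$ implies $\|g\|_{s'}\le L'$ for all $s'\le s$. Let

$$\mathcal S=\{r+l/\log n:\ l=0,1,\dots\}\cap[r,2r+1].$$

Run step 1 of Algorithm 2 for every $s'\in\mathcal S$, with $L'$ in place of $L$ and with the same groups of data. If no value gives a signal, do not reject. Otherwise let $\hat s$ be the smallest value that does. Compute $U$ for $\hat s$ only, and reject if $U\le M_1\rho_n^2(r,\hat s)$.

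**Theorem 2.** *There are constants $C$ and $n_0$, depending only on $d,k,L,r,\alpha$, such that for $n\ge n_0$ this test has level $\alpha$ over $H_0$ and power at least $1-\alpha$ over $H_1(s,C\rho_n(r,s))$ for every $s\ge r$.*

*Proof.* For $s'\in[r,2r+1]$, the exponent $\delta$ stays in a compact subset of $(0,1/4)$ and the polynomial degree $\lceil s'\rceil$ is bounded. The constants and error bounds in Lemmas 1–4 and Theorem 1(a) are therefore uniform in $s'$. The statistic $U$ uses groups that play no part in choosing $\hat s$, apart from the pilots. So Lemma 4 applies conditionally on the pilots and on $\hat s$.

Under $H_0$, each $s'$ whose residual satisfies $\|R\|\le M_2\rho_n(r,s')$ gives a signal with probability at most $n^{-c}$. There are $O(\log n)$ values of $s'$. With probability $1-o(1)$, either there is no signal or the residual of $\hat s$ exceeds this bound. Lemma 4(b) then gives the level.

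Under the alternative, let $s'$ be the largest point of $\mathcal S$ not exceeding $s$. Either $s-s'\le1/\log n$, or $s'>2r+1/2$ and the first term of (1.1) dominates. In both cases $\rho_n(r,s')\le C\rho_n(r,s)$.

By the proof of Theorem 1(a), $s'$ gives a signal with probability $1-o(1)$, and then $\hat s\le s$. With probability $1-o(1)$, the conclusion of Lemma 3 holds simultaneously at all points of $\mathcal S$ not exceeding $s$. Lemma 4(a) then gives the power. ∎

This differs from testing a simple null hypothesis, where adaptation costs a power of $\log\log n$ (Spokoiny, 1996).

The test also gives a confidence statement. Test $k=1,2,\dots$ up to a fixed maximum, and stop at the first $k$ that is not rejected. For large $n$, this value is a lower confidence bound of level $1-\alpha$, over $\mathcal F(r)$, for the largest number of conditional modes.

### 4.2 The need for a bound under the null hypothesis

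In (3.5) the alternative does not depend on $x$ at all. So the first term of (1.1) remains however smooth the true law is. If no bound on the roughness is imposed, nothing can be detected. The argument is of the kind used by Shah and Peters (2020) for conditional independence.

**Proposition 1.** *Fix $n$ and a design density $w$. Suppose that a test has level $\alpha$ under all the models $\Phi=\mu(X)+\epsilon$ in which $\mu$ is infinitely differentiable and $\epsilon$ is an independent von Mises error of any concentration $\kappa$. Then it rejects with probability at most $\alpha$ under every conditional density $f$.*

*Proof.* Divide $[0,1]^d$ into dyadic cubes of side $h$. For each cube, draw independently a value from the law of $\Phi$ given that $X$ lies in the cube. Let $\mu$ be smooth and equal to this value on the cube, outside a fixed set of total design probability at most $h$.

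As $h\to0$, the $n$ design points avoid that set and fall in different cubes with probability tending to one. On this event, the mixture over $\mu$ coincides with random sampling from the density obtained by averaging $f$ over each cube, with weight $w$, and convolving with the von Mises density. The corresponding joint density tends to $wf$ in $L_1$ as $h\to0$ and $\kappa\to\infty$. The law of the sample under $f$ is thus a limit in total variation of mixtures of null laws. ∎

Theorems 1 and 2 concern rates. Their constants have not been optimized, and the sample sizes required by the proofs are far beyond those met in applications. A practical calibration of the test is left open.
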